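# A Short Proof of the Stability of Random Reshuffling with Constant Step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data are reshuffled before every pass, stochastic gradient learning with a constant step-size $\mu$ reaches a mean-square error of $O(\mu^2)$ on a strongly convex risk, as shown by Ying, Yuan, Vlaski, and Sayed. This work gives a short proof of their theorem, with the same step-size range, the same rate, and a smaller constant. The proof uses one telescoping identity twice, together with the triangle and Cauchy–Schwarz inequalities. It covers every ordering of the data and needs neither convex losses nor bounded gradients. We also give a short derivation of their expression for the steady-state performance of the long-term model, including its $O(\mu^4)$ remainder.

**Index Terms.** Random reshuffling, incremental gradient method, constant step-size, implicit gradient step, mean-square deviation.

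## I. MOTIVATION

Given samples $x_1,\dots,x_N$, with $N\ge2$, and a differentiable loss $Q$, we seek the minimizer of a strongly convex empirical risk:

$$
w^\star \triangleq \arg\min_{w\in\mathbb R^M} J(w),\qquad J(w)\triangleq\frac1N\sum_{n=1}^N Q(w;x_n). \tag{1}
$$

Random reshuffling works in epochs $k=0,1,\dots$. Epoch $k$ draws a fresh uniform permutation $\sigma^k$ of $\{1,\dots,N\}$ and takes one gradient step per sample:

$$
w_i^k=w_{i-1}^k-\mu\nabla Q(w_{i-1}^k;x_{\sigma^k(i)}),\quad i=1,\dots,N,\qquad w_0^{k+1}=w_N^k. \tag{2}
$$

We denote the error, and the gradient noise variance at the minimizer, by

$$
\widetilde w_i^k\triangleq w^\star-w_i^k,\qquad \mathcal K\triangleq\frac1N\sum_{n=1}^N\|\nabla Q(w^\star;x_n)\|^2 .
$$

Initial conditions are assumed to have finite second moments and to be independent of the permutations.

Suppose the loss gradients are $\delta$-Lipschitz and $J$ is $\nu$-strongly convex. Ying, Yuan, Vlaski, and Sayed [1, Theorem 1] proved that

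$$
\limsup_{k\to\infty}\mathbb E\|\widetilde w_0^k\|^2\le\frac{4\mu^2\delta^2N^2}{\nu^2}\,\mathcal K\qquad\text{for }\ \mu\le\frac{\nu}{3\delta^2N}, \tag{3}
$$

with a transient that decays by the factor $1-\mu\nu N/2$ per epoch. Sampling with replacement achieves only $O(\mu)$. Their proof is valid for every sequence of permutations and never uses convexity of the individual losses. It compares an epoch with an explicit gradient step, splits the squared error with a tuned weight, and applies co-coercivity. A separate estimate, based on double sums of squared increments, controls the motion within the epoch.

Several other analyses are available, and the shortest of them assume more. Gürbüzbalaban, Ozdaglar, and Parrilo [2] derive a brief recursion for the unsquared error of the cyclic method, but for general smooth losses they assume that the iterates are bounded. Mishchenko, Khaled, and Richtárik give a short proof when every loss is strongly convex [3, Theorem 1] and a longer one when every loss is convex [3, Theorem 2]. Nonconvex losses are treated through function values in [4], through a linearization of the whole epoch in [5], and through an invariant ball and moments of partial sums in [6]. For random orders, these last four works improve the dependence on $N$ in (3), which is not our aim here. Larger step-sizes for convex losses are studied in [7], and [8] surveys the field.

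In this work, we prove (3) in its full generality by measuring everything from the *last* iterate of the epoch. Three ideas are borrowed. The view of an epoch as an approximate *implicit* gradient step is from [3], where it is used with Bregman divergences of convex losses. The use of unsquared distances follows [2]. Bounding the largest deviation within an epoch in terms of itself is done in [9] and [10, Lemma 5], with deviations measured from the first iterate. Our contribution is the observation that these ideas, taken together, remove the need for the other tools. An implicit step contracts by the definition of strong convexity, so co-coercivity and Bregman divergences drop out. The largest deviation obeys a single linear inequality, so double sums and a priori bounds on the iterates drop out as well.

### A. Overview of results

- Section II establishes (3), with $3$ in place of $4$, as a finite-time bound for every ordering of the data (Theorem 1). The proof is in Appendix A and relies on no outside result.
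- The same estimates bound the iterates inside an epoch (Corollary 1).
- Section III derives the mean-square-deviation (MSD) expression of [1, Theorem 2] for the long-term model (Theorem 2). Subtracting the identity from the noise weights replaces the expansion of covariance matrices in [1].

## II. STABILITY UNDER RANDOM RESHUFFLING

### A. Properties of the Gradients over One Epoch

Fix any permutation $\sigma$ and write $g_j(w)\triangleq\nabla Q(w;x_{\sigma(j)})$. We need two properties. First, an epoch visits each sample once, so

$$
\sum_{j=1}^N g_j(w)=N\nabla J(w)\qquad\text{for every } w. \tag{4}
$$

Second, the sum (4) vanishes at $w^\star$. Its parts over $j\le i$ and over $j>i$ therefore have equal norms, and

$$
\Big\|\sum_{j>i}g_j(w^\star)\Big\|\le\frac12\sum_{j=1}^N\|g_j(w^\star)\|\le\frac N2\sqrt{\mathcal K},\qquad 0\le i\le N. \tag{5}
$$

### B. Convergence Analysis

We work under Assumption 1 of [1], with $\delta$ denoting the largest Lipschitz constant.

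**Assumption 1 (Smooth losses and strongly convex risk).** There are constants $\delta,\nu>0$ such that, for all $n$ and all $u,v\in\mathbb R^M$,

$$
\|\nabla Q(u;x_n)-\nabla Q(v;x_n)\|\le\delta\|u-v\|, \tag{6}
$$

$$
\big(\nabla J(u)-\nabla J(v)\big)^{\mathsf T}(u-v)\ge\nu\|u-v\|^2. \tag{7}
$$

These conditions imply $\nu\le\delta$.

**Theorem 1 (Stability across epochs).** *Let Assumption 1 hold, let $0<\mu\le\nu/(3\delta^2N)$, and put $\alpha\triangleq1-\mu\nu N/2$. For every initial point, every sequence of permutations, and every $k\ge0$,*

$$
\|\widetilde w_0^k\|^2\le\alpha^k\|\widetilde w_0^0\|^2+\frac{3\mu^2\delta^2N^2}{\nu^2}\,\mathcal K. \tag{8}
$$

*In particular, taking expectations gives (3), with exponential rate $\alpha$.*

*Proof.* See Appendix A. ∎

The proof also bounds the distance from each iterate to the end of its epoch, which recovers [1, Corollary 1].

**Corollary 1 (Stability within epochs).** *Under the conditions of Theorem 1, for $0\le i\le N$,*

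$$
\|\widetilde w_i^k\|\le\tfrac32\|\widetilde w_0^{k+1}\|+\tfrac34\mu N\sqrt{\mathcal K}. \tag{9}
$$

*Hence $\limsup_{k\to\infty}\mathbb E\|\widetilde w_i^k\|^2=O(\mu^2)$.*

*Proof.* See Appendix B. ∎

## III. THE LONG-TERM MODEL

To describe the steady state more finely, [1] introduces a linear model driven by the gradient noise of (2). We now evaluate its performance. The randomness of the permutations is used only in this part.

### A. Error Dynamics

The Hessian is assumed Lipschitz in [1]. Here a weaker condition is enough.

**Assumption 2 (Hessian at the minimizer).** The risk $J$ is twice differentiable at $w^\star$.

Let $H\triangleq\nabla^2J(w^\star)$ and $B\triangleq I-\mu H$. Assumption 1 gives $\nu I\preceq H\preceq\delta I$, so $0\preceq B\prec I$ when $0<\mu\le1/\delta$. Define the gradient noise and its weighted sum over epoch $k$ by

$$
s_n(w)\triangleq\nabla Q(w;x_n)-\nabla J(w),\qquad s'_k(w)\triangleq\sum_{i=1}^N B^{N-i}s_{\sigma^k(i)}(w). \tag{10}
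$$

The long-term model of [1] is

$$
\widetilde w_0^{\prime\,k+1}=B^N\widetilde w_0^{\prime\,k}+\mu\,s'_k(w_0^k), \tag{11}
$$

where $w_0^k$ is the iterate of the actual algorithm (2).

### B. Performance across Epochs

Let $R_s^\star\triangleq\frac1N\sum_n s_n(w^\star)s_n(w^\star)^{\mathsf T}$ and

$$
R_s^{\prime\star}\triangleq\frac1{N-1}\left[N\sum_{i=0}^{N-1}B^iR_s^\star B^i-\Big(\sum_{i=0}^{N-1}B^i\Big)R_s^\star\Big(\sum_{i=0}^{N-1}B^i\Big)\right]. \tag{12}
$$

The next lemma identifies this matrix as a covariance and shows that the weighted noise is already of order $\mu$. The covariance is obtained by induction in [1]. We use instead the classical symmetry argument for sampling without replacement, as in [8, Lemma 2.1]. The cancellation behind the extra factor $\mu$ is also used, in a different form, in [5].

**Lemma 1 (Noise over one epoch).** *Let Assumptions 1 and 2 hold and let $0<\mu\le1/\delta$. For every fixed $w$,*

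$$
\mathbb E\,s'_k(w)=0,\qquad \mathbb E\,s'_k(w^\star)s'_k(w^\star)^{\mathsf T}=R_s^{\prime\star}. \tag{13}
$$

*Moreover, for every permutation,*

$$
\|s'_k(w^\star)\|\le\mu\delta N^2\sqrt{\mathcal K},\qquad \|s'_k(w)-s'_k(w^\star)\|\le2\mu\delta^2N^2\|w-w^\star\|. \tag{14}
$$

*Proof.* See Appendix C. ∎

**Theorem 2 (MSD of the long-term model).** *Let Assumptions 1 and 2 hold. Suppose either that $0<\mu\le\nu/(3\delta^2N)$, or that $0<\mu\le1/\delta$ and the losses are convex, as in the problem formulation of [1]. Put*

$$
m\triangleq\mu^2\,\mathrm{Tr}\Big(\big(I-(I-\mu H)^{2N}\big)^{-1}R_s^{\prime\star}\Big),\qquad \beta\triangleq\big(1-\mu\lambda_{\min}(H)\big)^{2N}.
$$

*Then, for all sufficiently large $k$,*

$$
\Big|\,\mathbb E\|\widetilde w_0^{\prime\,k}\|^2-m\,\Big|\le C\beta^k+c\,\mu^4, \tag{15}
$$

*where $C$ does not depend on $k$, and $c$ depends only on $\delta,\nu,N,\mathcal K$. Thus the steady-state regime is reached at rate $\beta$, and*

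$$
\mathrm{MSD}^{\rm lt}_{\rm RR}\triangleq\limsup_{k\to\infty}\mathbb E\|\widetilde w_0^{\prime\,k}\|^2=m+O(\mu^4).
$$

*Proof.* See Appendix D. ∎

## IV. CONCLUDING REMARKS

The $O(\mu^2)$ behavior of random reshuffling follows from freezing the gradients of an epoch at two points. Freezing them at the last iterate produces a contraction. Freezing them at the minimizer bounds the error made in doing so. The same stability bound then yields the performance of the long-term model by summing a geometric series. Table I compares the requirements of this argument with those of earlier ones.

**Table I.** Proofs of an $O(\mu^2)$ steady-state error.

| Proof | Conditions beyond Assumption 1 | Step-size bound | Main tools |
|---|---|---|---|
| [1, Thm. 1] | none | $\nu/(3\delta^2N)$ | co-coercivity, tuned splitting of squares, double sums |
| [2, Thm. 3.2] | convex $C^2$ losses, bounded iterates | $1/(\delta N)$ | averaged Hessian, uniform gradient bound |
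| [3, Thm. 1] | strongly convex losses | $1/\delta$ | auxiliary sequence, Bregman divergences, shuffling variance |
| [3, Thm. 2] | convex losses | $1/(\sqrt2\,\delta N)$ | Bregman divergences, separate deviation estimate |
| [5, Thm. 2] | none | $\nu/(5\delta^2N)$ | linearization, norm bounds for the epoch matrices |
| [6, Thm. 3.6] | random order | $\nu/(32\delta^2N)$ | co-coercivity, invariant ball, moments of partial sums |
| Theorem 1 | none | $\nu/(3\delta^2N)$ | one identity, triangle and Cauchy–Schwarz inequalities |

## APPENDIX A: PROOF OF THEOREM 1

Fix an epoch and drop the superscript $k$. Put

$$
h=\mu N,\qquad r_0=\|w_0-w^\star\|,\qquad r=\|w_N-w^\star\|,\qquad D=\max_{0\le i\le N}\|w_i-w_N\|.
$$

The step-size condition gives $h\delta\le\nu/(3\delta)\le1/3$. Summing (2),

$$
w_i-w_N=\mu\sum_{j>i}g_j(w_{j-1}). \tag{16}
$$

*Freeze the gradients at $w_N$.* Each $w_{j-1}$ is within $D$ of $w_N$. By (4) and (6), identity (16) with $i=0$ gives

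$$
w_0-w^\star=(w_N-w^\star)+h\nabla J(w_N)+e,\qquad\|e\|\le h\delta D.
$$

Take the inner product with $w_N-w^\star$, apply (7), and divide by $r$. The result, which is trivial if $r=0$, is

$$
(1+h\nu)\,r\le r_0+h\delta D. \tag{17}
$$

*Freeze the gradients at $w^\star$.* Each $w_{j-1}$ is within $r+D$ of $w^\star$. By (5) and (6), identity (16) gives $D\le\frac12h\sqrt{\mathcal K}+h\delta(r+D)$. Since $h\delta\le1/3$,

$$
D\le\tfrac34h\sqrt{\mathcal K}+\tfrac32h\delta\,r. \tag{18}
$$

*Combine.* Let $a=h\nu/2\le1/6$ and $b=h\delta\sqrt{\mathcal K}/\nu$. Substituting (18) into (17) and using $\frac32h^2\delta^2\le a$, we obtain the contraction

$$
(1+a)\,r\le r_0+\tfrac32ab. \tag{19}
$$

To put it in the form (8), apply the Cauchy–Schwarz inequality:

$$
(1+a)^2r^2\le\Big(\frac1{1-a}+\frac{3a}4\Big)\Big((1-a)r_0^2+3ab^2\Big).
$$

The first factor on the right is at most $1+\frac65a+\frac34a\le(1+a)^2$. Hence $r^2\le(1-a)r_0^2+3ab^2$. Since $1-a=\alpha$, iterating over the epochs gives (8). ∎

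## APPENDIX B: PROOF OF COROLLARY 1

In the notation of Appendix A, $\|w_i-w^\star\|\le r+D$. Inequality (18) and $h\delta\le1/3$ give (9). The $O(\mu^2)$ bound follows by squaring and applying (8). ∎

## APPENDIX C: PROOF OF LEMMA 1

We have $\sum_ns_n(w)=0$ for every $w$. Each index $\sigma^k(i)$ is uniform, so $\mathbb E\,s'_k(w)=0$.

Let $z_i=s_{\sigma^k(i)}(w^\star)$, so that $\mathbb E\,z_iz_i^{\mathsf T}=R_s^\star$. The $N-1$ matrices $\mathbb E\,z_iz_j^{\mathsf T}$ with $j\ne i$ are equal by symmetry, and they add up to $-R_s^\star$ because $\sum_jz_j=0$. Therefore

$$
\mathbb E\,z_iz_j^{\mathsf T}=\frac{N\,\mathbf 1_{\{i=j\}}-1}{N-1}\,R_s^\star .
$$

Multiplying by $B^{N-i}$ on the left and $B^{N-j}$ on the right, and summing over $i$ and $j$, completes (13).

The zero sum also lets us subtract the identity from every weight in (10):

$$
s'_k(w)=\sum_{i=1}^N\big(B^{N-i}-I\big)\,s_{\sigma^k(i)}(w).
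$$

The eigenvalues of $B$ lie in $[1-\mu\delta,1]\subseteq[0,1]$, so $\|B^{N-i}-I\|\le\mu\delta N$. Since $\sum_n\|s_n(w^\star)\|\le N\sqrt{\mathcal K}$ and each $s_n$ is $2\delta$-Lipschitz, (14) follows. ∎

## APPENDIX D: PROOF OF THEOREM 2

The permutation $\sigma^j$ is independent of everything before epoch $j$. By (13), $s'_j(w_0^j)$ has zero mean given that past. The terms obtained by unrolling (11) are therefore orthogonal:

$$
\mathbb E\|\widetilde w_0^{\prime\,k}\|^2=\mathbb E\|B^{Nk}\widetilde w_0^{\prime\,0}\|^2+\mu^2\sum_{j=0}^{k-1}\mathbb E\big\|B^{N(k-1-j)}s'_j(w_0^j)\big\|^2. \tag{20}
$$

Note that $\|B^N\|^2=\beta$. If every $w_0^j$ is replaced by $w^\star$, then (13) turns the second term into $\mu^2\sum_{l=0}^{k-1}\mathrm{Tr}(B^{2Nl}R_s^{\prime\star})$. This is a partial sum of the geometric series for $m$, and its tail is at most $\beta^km$.

To bound the effect of the replacement, use

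$$
\big|\,\|A(p+d)\|^2-\|Ap\|^2\big|\le\|A\|^2\,\|d\|\,\big(2\|p\|+\|d\|\big)
$$

with $A=B^{N(k-1-j)}$, $p=s'_j(w^\star)$, and $d=s'_j(w_0^j)-p$. By (14),

$$
\Big|\,\mathbb E\|\widetilde w_0^{\prime\,k}\|^2-m\,\Big|\le\beta^k\big(\mathbb E\|\widetilde w_0^{\prime\,0}\|^2+m\big)+4\mu^4\delta^3N^4\sum_{j=0}^{k-1}\beta^{k-1-j}\varepsilon_j, \tag{21}
$$

where $\varepsilon_j=\sqrt{\mathcal K}\,\mathbb E\|\widetilde w_0^j\|+\delta\,\mathbb E\|\widetilde w_0^j\|^2$.

There are an index $j_0$ and a constant $c_1$, the latter depending only on $\delta,\nu,N,\mathcal K$, such that

$$
\mathbb E\|\widetilde w_0^j\|^2\le c_1^2\mu^2\qquad\text{for } j\ge j_0. \tag{22}
$$

This follows from Theorem 1 when $\mu\le\nu/(3\delta^2N)$, and from Appendix E otherwise. As $\mu\delta\le1$, we get $\varepsilon_j\le(c_1\sqrt{\mathcal K}+c_1^2)\mu$ for $j\ge j_0$. Since $1-\beta\ge\mu\nu$, these indices contribute at most $(c_1\sqrt{\mathcal K}+c_1^2)/\nu$ to the sum in (21). For $k>j_0$, the finitely many indices $j<j_0$ contribute a constant multiple of $\beta^k$. This proves (15). ∎

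## APPENDIX E: DERIVATION OF (22) FOR LARGER STEP-SIZES

This appendix is not needed for the expansion as $\mu\to0$. It only makes the remainder in Theorem 2 uniform up to $\mu=1/\delta$.

Let the losses be convex and let $\nu/(3\delta^2N)<\mu\le1/\delta$. A $\delta$-Lipschitz gradient $g$ of a convex function on $\mathbb R^M$ satisfies $(g(u)-g(v))^{\mathsf T}(u-v)\ge\|g(u)-g(v)\|^2/\delta$ [11, Theorem 2.1.5]. Hence

$$
\big\|u-v-\mu\big(g_j(u)-g_j(v)\big)\big\|^2\le\|u-v\|^2-\mu^2\|g_j(u)-g_j(v)\|^2. \tag{23}
$$

In the notation of Appendix A, define a noiseless epoch and its length by

$$
y_0=w_0,\qquad y_j=y_{j-1}-\mu\big(g_j(y_{j-1})-g_j(w^\star)\big),\qquad \ell=\sum_{j=1}^N\|y_j-y_{j-1}\|.
$$

Applying (23) to the pairs $(w_{j-1},y_{j-1})$ and $(y_{j-1},w^\star)$ and summing over $j$ gives, respectively,

$$
\|w_N-y_N\|\le\mu\sum_{j=1}^N\|g_j(w^\star)\|\le h\sqrt{\mathcal K},\qquad \|y_N-w^\star\|^2\le r_0^2-\frac{\ell^2}{N}.
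$$

Freezing the gradients at $y_0$ shows that $y_0-y_N$ is within $h\delta\ell$ of $h\nabla J(y_0)$. So, by (7),

$$
h\nu r_0\le\|h\nabla J(y_0)\|\le(1+h\delta)\ell\le2N\ell .
$$

Thus $\ell\ge\mu\nu r_0/2$, and $r\le\big(1-\frac{\mu^2\nu^2}{8N}\big)r_0+h\sqrt{\mathcal K}$. Iterating over the epochs,

$$
\|\widetilde w_0^k\|\le\Big(1-\frac{\mu^2\nu^2}{8N}\Big)^k\|\widetilde w_0^0\|+\frac{8N^2\sqrt{\mathcal K}}{\mu\nu^2}.
$$

In the present range $1/\mu\le(3\delta^2N/\nu)^2\mu$, and (22) follows. ∎
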